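# The Minimax Regret of Universal Portfolios with Many States of Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax regret $R_n$ against the best state-constant rebalanced portfolio, for every number of days $n$, stocks $m$ and side-information states $k$, to within $\log d+O(1)$, where $d=k(m-1)$. The answer is $k\Psi(n/k)$, where $\Psi$ comes from an optimal stopping problem for a single state.

We also show that one sequential portfolio, which is not told $n$, has regret at most $R_n+\log d+O(1)$ at all times and on all sequences. For each fixed $m$ the term $\log d$ is optimal, including its coefficient. Every horizon-free portfolio that treats the states separately, as that of Cover and Ordentlich does, exceeds $R_n$ at some time by an amount linear in $k$.

**Keywords:** Universal portfolio, side information, minimax regret, unknown horizon, optimal stopping.

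## 1 Introduction

An investor trades $m\ge2$ stocks and is shown, before each trading day, one of $k$ states of side information. Prices and states are arbitrary. The investor's wealth $\hat S_n$ is compared with the wealth $S_n^*$ of the best rule in hindsight that assigns one portfolio to each state. Extending the universal portfolio of [2], Cover and Ordentlich [1, Theorem 3] ran a separate Dirichlet$(1/2,\dots,1/2)$ weighted portfolio in each state and proved, with $d=k(m-1)$, that

$$\log\frac{S_n^*}{\hat S_n}\le\frac d2\log(n+1)+k\log2\qquad\text{for all }n.\tag{1}$$

Let $R_n$ be the smallest bound on the left side that can be guaranteed by an investor who knows $n$. As $n\to\infty$, the right side of (1) exceeds $R_n$ by $\frac d2\log d+O(d)$. The true worst-case regret of that portfolio exceeds $R_n$ in the limit by at least $\frac d2\log 2$. The resulting loss of wealth is exponential in $d$.

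Our main results reduce this loss to a factor linear in $d$ and evaluate $R_n$. There is an absolute constant $C$ such that, for all $m$ and $k$, one portfolio achieves

$$\log\frac{S_n^*}{\hat S_n}\le R_n+\log d+C\qquad\text{for all }n,\tag{2}$$

and

$$k\Psi(n/k)-\log d-C\le R_n\le k\Psi(n/k).\tag{3}$$

The function $\Psi$ depends only on $m$ and is obtained from a finite recursion. For fixed $m$, no portfolio improves the excess in (2) by more than an additive constant. Moreover, a loss linear in $k$ remains if the weighting in [1] is replaced by any other single-state strategy.

The difficulty is that the market chooses the states adaptively. It can stay in a state while the outcomes there are hard to predict, and leave when they become easy. We separate the states by charging the market a fee for each day that it uses, in the manner of Whittle's relaxation of bandit problems [14]. Each state then becomes an optimal stopping problem.

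Several cases were understood before. For $k=1$ and a known horizon, Ordentlich and Cover [3] identified $e^{R_n}$ with Shtarkov's sum [4], whose behavior for large $m$ is studied in [6, 7, 8]. Our fee is related to the exponential tilting of Yang and Barron [8], who also mix over the tilt. With side information, Xie and Barron [5] found the minimax regret of the corresponding gambling problem up to $o(1)$, for fixed $m,k$ and $n\to\infty$. We borrow their idea of adding prior mass near the faces of the simplex. Liu, Attias and Roy [9] expressed the minimax regret of any known-horizon prediction problem with contexts as a maximum over context trees. Formula (3) evaluates that maximum for the present problem, uniformly in $n,k,m$.

For an unknown horizon and $k=1$, Watanabe and Roos [10] proved that the excess over $R_n$ cannot tend to zero. The standard device of dividing capital among a sparse set of horizons leaves an excess of roughly $\log d+\log\log n$, which is unbounded. We know of no earlier determination of the optimal dependence on the number of states. Other work treats continuous side information [11], or fast algorithms whose regret is optimal up to a constant factor [12, 13].

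Section 2 fixes notation, and Section 3 defines $\Psi$ and the portfolios attached to it. Section 4 states and proves the main theorems. Section 5 gives an example, and Section 6 gives an explicit horizon-free algorithm.

## 2 Preliminaries

Logarithms are natural and $0^0=1$. The letter $C$ denotes an absolute constant that may change from line to line. We often use $k\le d$ and $km\le2d$.

### 2.1 Wealth and regret

On day $i$ the state is $y_i\in\{1,\dots,k\}$ and the price relative vector is $\mathbf x_i\in\mathbb R_+^m\setminus\{0\}$. A sequential portfolio chooses $\hat{\mathbf b}_i=\hat{\mathbf b}_i(\mathbf x^{i-1},y^i)$ in the simplex. Put

$$\hat S_n=\prod_{i=1}^n\hat{\mathbf b}_i^t\mathbf x_i,\qquad S_n^*=\max_{\mathbf b(\cdot)}\prod_{i=1}^n\mathbf b(y_i)^t\mathbf x_i,\qquad \mathrm{Reg}_n=\sup_{\mathbf x^n,y^n}\log\frac{S_n^*}{\hat S_n}.$$

Then $R_n$ is the infimum of $\mathrm{Reg}_n$ over sequential portfolios. We write $V_k(n)=e^{R_n}$.

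A portfolio is *state-separated* if $\hat{\mathbf b}_i$ depends only on $y_i$ and on the subsequence of earlier price relatives seen in that state. Every $\mu$-weighted portfolio of [1] is state-separated.

### 2.2 Kelly markets

In a Kelly market each $\mathbf x_i$ is a unit vector $\mathbf e_{j_i}$. Such a market is described by a *history* $w=((y_1,j_1),\dots,(y_n,j_n))$. Let $w_r$ be the word formed by the letters $j_i$ with $y_i=r$. For a word $u$ of length $t$ with letter counts $c_j(u)$, put $M(u)=\prod_j(c_j(u)/t)^{c_j(u)}$, with $M(\emptyset)=1$. The hindsight wealth on $w$ is $M(w)=\prod_rM(w_r)$.

A *scheme* is a nonnegative function $q$ on histories with $q(\emptyset)=1$ and $\sum_jq(w(r,j))=q(w)$ for all $w$ and $r$. The wealth of any portfolio on Kelly markets is a scheme. Conversely, as in [1, Section 4.2], a scheme drives a portfolio with wealth

$$\hat S_n=\sum_{j^n}q(y^n,j^n)\prod_{i=1}^nx_{ij_i}.\tag{4}$$

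On day $i$ this portfolio places the amount $\sum_{j^{i-1}}q(y^i,j^{i-1}j)\prod_{l<i}x_{lj_l}$ in stock $j$. Expanding the product that defines $S_n^*$ gives $S_n^*\le\sum_{j^n}M(y^n,j^n)\prod_ix_{ij_i}$. The driven portfolio therefore has

$$\mathrm{Reg}_n=\max_{|w|=n}\log\frac{M(w)}{q(w)},\tag{5}$$

with the maximum attained on a Kelly market. So it suffices to study schemes.

A *plan* is a finite tree of histories, rooted at $\emptyset$, in which each internal node $w$ is assigned a state $r$ and has the $m$ children $w(r,j)$. It describes how the market chooses states and when it stops. We identify a plan $T$ with its set of leaves. Every scheme satisfies $\sum_{w\in T}q(w)=1$. An *$n$-plan* has all its leaves at depth $n$, and a plan for a single state is called a *tree*. The *mass* of a set of nodes is the sum of $M$ over it.

### 2.3 Growth of the hindsight wealth

For a word $u$ of length $t$, define

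$$g(u)=\sum_j\frac{M(uj)}{M(u)}=\frac{\sum_jh(c_j(u))}{h(t)},\qquad h(c)=\frac{(c+1)^{c+1}}{c^c}.\tag{6}$$

The function $h$ is concave on $[0,\infty)$. Indeed $h''/h=\log^2(1+1/c)-1/(c(c+1))$, which is negative by the Cauchy–Schwarz inequality applied to $\int_c^{c+1}dx/x$. Write

$$h(c)=e\left(c+\tfrac12-\delta(c)\right).\tag{7}$$

Then $\delta$ is convex, and a Taylor expansion gives $\delta(c)=O(1/c)$. Hence $\delta$ decreases from $\frac12-\frac1e$ to $0$, $\delta(c)\le C/(c+1)$, and $h'\ge e$.

Concavity gives $\sum_j(h(c_j)-1)\ge h(t)-1$, and monotonicity gives $\sum_j\delta(c_j)\ge\delta(t)$. Thus

$$g_-(t):=1+\frac{m-1}{h(t)}\ \le\ g(u)\ \le\ 1+\frac e2\cdot\frac{m-1}{h(t)}=:g_+(t).\tag{8}$$

Both bounds decrease to $1$.

## 3 Discounted universal portfolios

**Definition 1 (Stopping value).** For $\theta>0$ and $\lambda\ge0$, let

$$U(\theta)=\max_{\text{trees }T}\sum_{u\in T}M(u)e^{-\theta|u|},\qquad\Psi(\lambda)=\inf_{\theta>0}\{\log U(\theta)+\theta\lambda\}.\tag{9}$$

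Let $N_\theta$ be the least integer $t\ge0$ with $g_+(t)<e^\theta$. If a tree is deeper than $N_\theta$, removing the children of a deepest internal node increases its sum. So the maximum is attained, and only by trees of depth at most $N_\theta$. Splitting a leaf, or removing a deepest set of children, shows that an optimal tree satisfies

$$g_-(t)\le e^\theta\ \text{ if it has a leaf of length }t,\qquad e^\theta\le g_+(t-1)\ \text{ if its depth is }t\ge1.\tag{10}$$

Backward induction gives $U(\theta)=f_\theta(\emptyset)$, where

$$f_\theta(u)=\max\Big\{M(u)e^{-\theta|u|},\ \sum_jf_\theta(uj)\Big\}\tag{11}$$

and $f_\theta(u)=M(u)e^{-\theta|u|}$ for $|u|\ge N_\theta$. This is the Snell envelope [15] of the stopping problem.

**Definition 2 (Discounted portfolio).** Let $p_\theta$ be the process on letters with $p_\theta(j\mid u)=f_\theta(uj)/\sum_{j'}f_\theta(uj')$. The $\theta$-discounted portfolio is the one driven by $q_\theta(w)=\prod_rp_\theta(w_r)$.

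By induction, $U(\theta)p_\theta(u)\ge f_\theta(u)\ge M(u)e^{-\theta|u|}$. By (5), this portfolio satisfies

$$\mathrm{Reg}_n\le k\log U(\theta)+\theta n\qquad\text{for all }n.\tag{12}$$

Thus $R_n\le k\Psi(n/k)$. It remains to show that little more is possible, and to remove the need to tune the portfolio to $n$.

## 4 Main theorems: Uniform bounds

**Theorem 1.** *For all $m\ge2$ and $k\ge1$ there is a sequential portfolio such that*

$$\frac{S_n^*}{\hat S_n}\le C\,d\,V_k(n)$$

*for all $n$, all price relatives $\mathbf x^n$ and all side information $y^n$.*

**Theorem 2.** *For all $m\ge2$ and $k,n\ge1$,*

$$0\le k\Psi(n/k)-R_n\le\min\Big\{\log d+C,\ \ \tfrac12\log(8k)+\tfrac{m-1}2\Big\}.$$

The next theorem shows that, for fixed $m$, the dependence on $k$ in both results is sharp.

**Theorem 3.** *For each $m\ge2$ there is $c_m>0$ such that the following hold for all sufficiently large $k$.*

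*(a) Every sequential portfolio has $\mathrm{Reg}_n\ge R_n+\log(c_mk)$ for some $n\in[2k,3k]$.*

*(b) Every state-separated portfolio has $\mathrm{Reg}_n\ge R_n+c_mk$ for some $n\in[2k,3k]$.*

*(c) $k\Psi(n/k)-R_n\ge\frac12\log(c_mk)$ for at least $c_mk$ values of $n\in[2k,3k]$.*

We need three lemmas. The first is a weighted form of the characterization in [9], proved by the usual envelope argument.

**Lemma 1.** *Let $B_n\in(0,\infty]$ for $n\ge0$. Some portfolio has $\mathrm{Reg}_n\le\log B_n$ for all $n$ if and only if*

$$\sum_{w\in T}\frac{M(w)}{B_{|w|}}\le1\qquad\text{for every plan }T.\tag{13}$$

*In particular, $V_k(n)$ is the largest mass of an $n$-plan, and is nondecreasing in $n$.*

**Proof of Lemma 1:** Necessity follows from $\sum_Tq=1$. For sufficiency, let $f(w)$ be the supremum of the sum in (13) over plans rooted at $w$. Then $f(\emptyset)\le1$, $f(w)\ge M(w)/B_{|w|}$, and $f(w)\ge\sum_jf(w(r,j))$ for each $r$. Set $q(\emptyset)=1$ and

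$$q(w(r,j))=f(w(r,j))+\frac1m\Big(q(w)-\sum_{j'}f(w(r,j'))\Big).$$

By induction $q\ge f$, so $q$ is a scheme with the required regret. For the last statement, make all but one of the $B_n$ infinite and recall that $g\ge1$. □

The second lemma is also stated in [19]. The expansion in its proof is known [17, 18].

**Lemma 2.** *The sequence $V_1(t)$, $t\ge0$, is log-concave.*

**Proof of Lemma 2:** If $s=ze^s$, then $\sum_cc^cz^c/c!=1/(1-s)$. Lagrange inversion gives

$$\frac{t^t}{t!}V_1(t)=[z^t](1-s)^{-m}=[s^t]\,e^{ts}(1-s)^{1-m}.$$

Therefore

$$V_1(t)=\sum_{l=0}^t\binom tl\frac{\Gamma(l+m-1)}{t^l\,\Gamma(m-1)}=\frac1{\Gamma(m-1)}\int_0^\infty\Big(1+\frac xt\Big)^tx^{m-2}e^{-x}\,dx.$$

The function $t\log(1+x/t)$ is jointly concave in $(t,x)$, so the integrand is log-concave. By Prékopa's theorem [20], a marginal of a log-concave function is log-concave. Finally, the right side tends to $1=V_1(0)$ as $t\downarrow0$. □

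The third lemma estimates $R_n$ for large $n$, and shows that no plan puts much mass on histories with many small counts. Define

$$F(t)=\frac{\Gamma(t+m/2)\,e^t}{2^{m/2}\,\Gamma(m/2)\,t^t},\qquad\Phi(n)=\max_{n_1+\dots+n_k=n}\prod_rF(n_r),\qquad D(w)=\sum_{r,j}\delta(c_j(w_r)).\tag{14}$$

**Lemma 3.** *Let $n\ge km$ and $\Lambda=n/(km)$. Then*

*(a) $0\le R_n-\log\Phi(n)\le Cd\Lambda^{-1/8}$;*

*(b) $\log\Phi(n+1)-\log\Phi(n)\le d/(2n)+Cd^2/n^2$;*

*(c) $\sum_{w\in T}M(w)D(w)\le Cd\Lambda^{-1/8}V_k(n)$ for every $n$-plan $T$.*

Its proof follows those of the theorems.

**Proof of Theorem 1:** Write $V=V_k$. Fix a plan $T$, and let $a_n$ be the mass of its leaves at depth $n$. By Lemma 1 it suffices to prove

$$\sum_n\frac{a_n}{V(n)}\le Cd.\tag{15}$$

Each term is at most $1$, so the depths $n\le km$ contribute at most $2d+1$.

Choose $N>km$ larger than the depth of $T$. Extend every leaf to depth $N$, always selecting a state $r$ that maximizes $g(w_r)$. A maximum of ratios is at least the ratio of the sums. So at depth $n$, (6) and (7) give

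$$\max_rg(w_r)\ge\frac{\sum_{r,j}h(c_j(w_r))}{\sum_rh(|w_r|)}\ge\frac{n+km/2-D(w)}{n+k/2}\ge1+\alpha_n-\frac{D(w)}n,\qquad\alpha_n=\frac d{2n+k}.$$

Let $Z_n$ be the mass of the depth-$n$ nodes of the extended plan that lie at or below a leaf of $T$. Put $z_n=Z_n/V(n)\in[0,1]$. For $km\le n<N$, Lemma 3(c) gives

$$Z_{n+1}\ge a_{n+1}+(1+\alpha_n)Z_n-\eta_nV(n),\qquad\eta_n=\frac{Cd}n\Big(\frac{km}n\Big)^{1/8}.$$

Let $\Delta_n=R_{n+1}-R_n-\log(1+\alpha_n)$. Dividing by $V(n+1)\ge V(n)$ yields

$$\frac{a_{n+1}}{V(n+1)}\le z_{n+1}-z_ne^{-\Delta_n}+\eta_n.\tag{16}$$

The numbers $\Delta_n$ and $\eta_n$ do not depend on $T$. Apply (16) first to an $n$-plan of largest mass, for which $z_n=1$ and $a_{n+1}=0$. This gives $e^{-\Delta_n}\le1+\eta_n$, so $\Delta_n\ge-\eta_n$. For an arbitrary plan it follows that

$$z_n(1-e^{-\Delta_n})\le\max(\Delta_n,0)\le\Delta_n+\eta_n.$$

Summing (16) now gives

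$$\sum_{n>km}\frac{a_n}{V(n)}\le1+\sum_{n=km}^{N-1}\Delta_n+2\sum_{n\ge km}\eta_n.$$

The last sum is at most $Cd$. Since $\log(1+\alpha_n)\ge d/(2n)-Cd^2/n^2$, parts (a) and (b) of Lemma 3 give

$$\sum_{n=km}^{N-1}\Delta_n\le Cd+\sum_{n=km}^{N-1}\Big(\log\frac{\Phi(n+1)}{\Phi(n)}-\log(1+\alpha_n)\Big)\le Cd+\sum_{n\ge km}\frac{Cd^2}{n^2}\le Cd.$$

This proves (15). □

**Proof of Theorem 2:** The left inequality follows from (12). For the right one, we choose the fee so that $n$ is a median of the total time used by $k$ optimally stopped states.

A tree $T$ that is optimal at $\theta$ gives its leaf $u$ the probability $M(u)e^{-\theta|u|}/U(\theta)$. Choose an optimal tree at random, then a leaf, and let $\tau$ be the length of that leaf. Let $\tau_1,\dots,\tau_k$ be independent copies of $\tau$, and put $L_r=\tau_1+\dots+\tau_r$.

As the law of the random tree varies, $P(L_k\le n)$ ranges over a closed interval $I(\theta)$. For large $\theta$ we have $N_\theta=0$, so $I(\theta)=\{1\}$. For small $\theta$, (10) gives $I(\theta)=\{0\}$. On a compact range of $\theta$ only finitely many trees can be optimal, so by continuity the graph of $I$ is closed.

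The sets $\{\theta:\max I(\theta)\ge\frac12\}$ and $\{\theta:\min I(\theta)\le\frac12\}$ are thus nonempty and closed in $(0,\infty)$. They cover this interval, so they meet. We may therefore fix $\theta$ and the law of the tree so that

$$P(L_k\le n)=\tfrac12.$$

Write $U=U(\theta)$. Let $v(t)=V_1(t)e^{-\theta t}/U$ for $t\ge0$, and $v(t)=0$ for $t<0$.

Consider the following random $n$-plan. Run states $1,\dots,k-1$ in turn, each until it reaches a leaf of its own independently chosen tree. Then run state $k$, and cut the plan off at depth $n$. Averaging the mass of the leaves at which the first $k-1$ states have finished gives

$$V_k(n)\ge U^ke^{\theta n}\,E\,v(n-L_{k-1})\ge e^{k\Psi(n/k)}\,E\,v(n-L_{k-1}).\tag{17}$$

We bound the expectation in two ways. Primes denote an independent copy.

*First bound.* With probability $1/4$ we have $L_k\le n<L_k'$. On this event, replace the $\tau_r$ by the $\tau_r'$ one at a time. At some step $r$ the sum crosses $n$, that is,

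$$\tau_r\le n-Y_r<\tau_r',\qquad Y_r=\sum_{s<r}\tau_s'+\sum_{s>r}\tau_s.$$

By Lemma 2, $v(n-Y_r)\ge\min\{v(\tau_r),v(\tau_r')\}$, and so $v(n-Y_r)\,(1/v(\tau_r)+1/v(\tau_r'))\ge1$. For each fixed $r$, the variable $Y_r$ has the law of $L_{k-1}$ and is independent of $(\tau_r,\tau_r')$. Summing over $r$ and taking expectations gives

$$\tfrac14\le2k\;E\,v(n-L_{k-1})\;E[1/v(\tau)].$$

Now $E[1/v(\tau)]$ is an average of sums $\sum_{u\in T}M(u)/V_1(|u|)$. By (15) for one state, it is at most $C(m-1)$. Hence $E\,v(n-L_{k-1})\ge1/(Cd)$.

*Second bound.* Let $t_-<t_+$ be the extreme values of $\tau$, which is not constant. Let $\sigma(l)$ be $1$ for $l>n$ and $-1$ otherwise. Since $E\sigma(L_k)=0$,

$$\begin{aligned}E|L_k-n|&=\operatorname{Cov}(L_k,\sigma(L_k))\\&=\tfrac k2E\big[(\tau_k-\tau_k')\big(\sigma(L_{k-1}+\tau_k)-\sigma(L_{k-1}+\tau_k')\big)\big]\\&\le k\,E|\tau-\tau'|\;P(t_-\le n-L_{k-1}\le t_+).\end{aligned}$$

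Khinchin's inequality [21] states that $E|\sum_r\epsilon_rx_r|\ge(\frac12\sum_rx_r^2)^{1/2}$ for independent random signs $\epsilon_r$. Applied to the symmetric variables $\tau_r-\tau_r'$ and followed by Cauchy–Schwarz, it gives

$$2E|L_k-n|\ge E|L_k-L_k'|\ge\sqrt{k/2}\;E|\tau-\tau'|.$$

So $P(t_-\le n-L_{k-1}\le t_+)\ge(8k)^{-1/2}$. It remains to show that $v\ge e^{-(m-1)/2}$ on $[t_-,t_+]$.

By (10), $g_-(t)\le e^\theta\le g_+(t)$ for $t_-\le t<t_+$. Start from the full tree of depth $t_-$, and grow it level by level, either into one of the chosen optimal trees or into the full tree of depth $s\in[t_-,t_+]$. By (8), these give respectively

$$1\le v(t_-)\prod_{t=t_-}^{t_+-1}g_+(t)e^{-\theta},\qquad v(s)\ge v(t_-)\prod_{t=t_-}^{t_+-1}g_-(t)e^{-\theta}.$$

Consequently

$$-\log v(s)\le\sum_{t=t_-}^{t_+-1}\log\frac{g_+(t)}{g_-(t)}\le\Big(\frac e2-1\Big)(m-1)\frac{t_+-t_-}{h(t_-)}.$$

The inequality $g_-(t_-)\le g_+(t_+-1)$ says that $h(t_+-1)\le\frac e2h(t_-)$. Since $h'\ge e$ and $h\ge1$, this implies $(t_+-t_-)/h(t_-)\le\frac32-\frac1e$. Finally, $(\frac e2-1)(\frac32-\frac1e)<\frac12$. □

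**Proof of Theorem 3:** We first find a range of fees over which the optimal tree does not change. Let $\mathcal C$ consist of the words of length at most one and the words of two distinct letters. Put

$$\beta_+=\frac{4(m+6)}{27},\qquad\beta_-=\max\Big\{\frac{4m+23}{27},\ \frac{27(m+9)}{256}\Big\}.$$

For $m\ge2$ we have $3/e<\beta_-<\beta_+$. On $\mathcal C$, the values of $g$ are $m$, $(m+3)/4$ and $\beta_+$, all at least $\beta_+$. Off $\mathcal C$ we have $g\le\beta_-$. Indeed $g(jj)=(4m+23)/27$, and for $|u|=t\ge3$ the bounds $h(c_j)\le1+3c_j$ and $h'\ge e$ give

$$g(u)\le\frac{m+9+3(t-3)}{256/27+e(t-3)}\le\beta_-.$$

So for $\beta=e^\theta\in[\beta_-,\beta_+]$, the maximum in (11) is attained by the second term on $\mathcal C$ and by the first term off $\mathcal C$. The tree $T_0$ with internal nodes $\mathcal C$ is optimal.

The leaves of $T_0$ of lengths two and three have masses $M_2=m$ and $M_3=m(m-1)(m+6)/27$. Thus $U=M_2\beta^{-2}+M_3\beta^{-3}$. Under $p_\theta$, the leaf reached has length three with probability $\pi=\pi(\beta)=M_3/(M_2\beta+M_3)$.

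With $\pi$ held fixed, the convex function $\theta'\mapsto\log(M_2e^{-2\theta'}+M_3e^{-3\theta'})+\theta'(2+\pi)$ is stationary at $\theta$. It is at most $\log U(\theta')+\theta'(2+\pi)$, with equality at $\theta$. Hence

$$\Psi(2+\pi)=\log U+(2+\pi)\theta=(1-\pi)\log\frac{M_2}{1-\pi}+\pi\log\frac{M_3}\pi.\tag{18}$$

Fix a closed interval $J\subset(\beta_-,\beta_+)$ of positive length. Choose $\zeta<1$ that is at least $\beta_-/\beta$ and $(\beta/\beta_+)^{1/3}$ throughout $J$. Call $n=2k+s$ *admissible* if $s/k=\pi(\beta)$ for some $\beta\in J$, and use this $\beta$ for that $n$. For large $k$, the number of admissible $n$ is at least a positive multiple of $k$.

For an infinite word $\omega$, let $\omega^t$ be its prefix of length $t$, and let $\tau(\omega)$ be the length of its prefix in $T_0$. We claim that

$$M(\omega^t)\beta^{-t}\le U\,p_\theta(\omega^t)\,\zeta^{|t-\tau(\omega)|}\qquad\text{for all }t\ge0.$$

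At $t=\tau$ this is an equality. Each later step multiplies $M\beta^{-t}/p_\theta$ by $g/\beta\le\zeta$. For $t<\tau\le3$ we have $Up_\theta(\omega^t)=f_\theta(\omega^t)\ge(\beta_+/\beta)M(\omega^t)\beta^{-t}$. This proves the claim.

Feed any $n$-plan with independent words $\omega_1,\dots,\omega_k$ of law $p_\theta$, one for each state. The leaf reached has law $q_\theta$. Let $L=\sum_r\tau(\omega_r)$. Then $L-2k$ is binomial with parameters $k$ and $s/k$, so $n$ is a mode of $L$. The claim and the triangle inequality give

$$V_k(n)\le U^k\beta^n\,E\,\zeta^{|n-L|}\le\frac{1+\zeta}{1-\zeta}\,U^k\beta^nP(L=n)=\frac{1+\zeta}{1-\zeta}\binom ksM_2^{k-s}M_3^s.\tag{19}$$

Since $U^k\beta^n=e^{k\Psi(n/k)}$ and $P(L=n)=O_m(k^{-1/2})$, part (c) follows.

For (a), take the single plan that runs every state to a leaf of $T_0$. Its leaves at depth $2k+s$ have mass $\binom ksM_2^{k-s}M_3^s$. By (19), each admissible depth contributes at least $(1-\zeta)/(1+\zeta)$ to $\sum_wM(w)/V_k(|w|)$. This sum is therefore at least $c_mk$. All leaves have depth in $[2k,3k]$, so Lemma 1 gives (a).

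For (b), a state-separated portfolio has wealth of the form $\prod_rp_r(w_r)$ on Kelly markets. Let $\rho_r$ be the $p_r$-probability of the leaves of $T_0$ of length three. Some leaf of length two has $M/p_r\ge M_2/(1-\rho_r)$, and some leaf of length three has $M/p_r\ge M_3/\rho_r$.

Give the longer leaf to a uniformly random set of $s$ states, and the shorter leaf to the others. Averaging, and using (18) and Pinsker's inequality, we get for admissible $n$ and $\pi=s/k$

$$\mathrm{Reg}_n-k\Psi(n/k)\ge\sum_r\Big[\pi\log\frac\pi{\rho_r}+(1-\pi)\log\frac{1-\pi}{1-\rho_r}\Big]\ge2\sum_r(\pi-\rho_r)^2.$$

For large $k$ there are two admissible values $\pi,\pi'$ whose distance is at least half the length of $\pi(J)$. For one of them the right side is at least $k(\pi-\pi')^2/2$. Since $R_n\le k\Psi(n/k)$, this proves (b). □

We return to the remaining lemma.

**Proof of Lemma 3:** Let $K$ be the Dirichlet$(1/2,\dots,1/2)$ mixture [16], extended to histories as a product over states. Its closed form [1, Eq. (64)] gives, for $|u|=t$,

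$$M(u)=K(u)\,F(t)\prod_j\psi(c_j(u)),\qquad\psi(c)=\frac{\sqrt{2\pi}\,c^ce^{-c}}{\Gamma(c+\frac12)}.\tag{20}$$

Here $\psi(0)=\sqrt2$, $\psi(c)\to1$, and $\psi(c+1)/\psi(c)=1-\delta(c)/(c+\frac12)$. So $\psi$ is decreasing and $0\le\log\psi(c)\le C/(c+1)$. Also

$$\frac{F(t+1)}{F(t)}=1+\frac{(m-1)/2+\delta(t)}{t+\frac12-\delta(t)},\tag{21}$$

which decreases in $t$. Thus $\Phi(n)$ is attained when every $n_r$ equals $\bar t=\lfloor n/k\rfloor$ or $\bar t+1$, and

$$\gamma:=\log\frac{\Phi(n+1)}{\Phi(n)}=\log\frac{F(\bar t+1)}{F(\bar t)}\le\frac{(m-1)/2+\delta(\bar t)}{\bar t}\le\frac m{2\bar t}.$$

Since $1/\bar t\le k/n+2k^2/n^2$ and $\delta(\bar t)\le Ck/n$, the middle bound gives (b). For a fixed state sequence with these balanced counts, (20) gives $M\ge\Phi(n)K$. Hence $V_k(n)\ge\Phi(n)$, which is the left side of (a).

For a set $A$ of pairs $(r,j)$, let $K_A$ be the product over states of the Dirichlet mixtures with parameter $1/4$ on $A$ and $1/2$ elsewhere. For $|w|=n$, let $A(w)=\{(r,j):c_j(w_r)\le\sqrt\Lambda\}$. We claim that

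$$M(w)\le\Phi(n)\,e^{Cd/\sqrt\Lambda}\,\big(6\Lambda^{-1/8}\big)^{|A|}\,K_A(w),\qquad A=A(w).\tag{22}$$

Put $\phi(t)=F(t)e^{-\gamma(t-\bar t)}/F(\bar t)$. Then $\phi\le1$ and $\prod_rF(|w_r|)=\Phi(n)\prod_r\phi(|w_r|)$. For $t\le\bar t$ we have $e^{\gamma(\bar t-t)}\le e^{m-1}$, while (21) gives

$$\log\frac{F(\bar t)}{F(t)}\ge\sum_{i=t}^{\bar t-1}\frac{(m-1)/2}{i+m/2}\ge\frac{m-1}2\log\frac{\bar t+m/2}{t+m/2}.$$

Write $\xi=1+2t/m$. Since $\bar t+m/2\ge m\Lambda$ and $e^2/2<4$, we obtain $\phi(t)\le\min\{1,4\xi/\Lambda\}^{(m-1)/2}$. This also holds for $t>\bar t$, where $\xi\ge\Lambda$. As $m/4\le(m-1)/2$, it follows that

$$\phi(t)\le(4\xi/\Lambda)^{s/4}\qquad\text{for }0\le s\le m.$$

Suppose that $w_r$ has length $t$ and that $s$ pairs $(r,j)$ lie in $A$. The factor of $K_A/K$ belonging to state $r$ is

$$\prod_{i=0}^{t-1}\frac{i+m/2}{i+m/2-s/4}\ \prod_{j:(r,j)\in A}\ \prod_{i=0}^{c_j(w_r)-1}\Big(1+\frac1{4i+1}\Big)^{-1}\ \ge\ \xi^{s/4}\Big(\tfrac12\big(e\sqrt\Lambda\big)^{-1/4}\Big)^s.$$

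Here we used $\sum_{i<t}(i+m/2)^{-1}\ge\log\xi$ and $\sum_{1\le i\le\sqrt\Lambda}i^{-1}\le1+\log\sqrt\Lambda$.

Substitute the last two displays in (20), where the powers of $\xi$ cancel. Bound $\psi$ by $\sqrt2$ on $A$ and by $e^{C/\sqrt\Lambda}$ off $A$. Since $4e^{1/4}<6$, this gives (22).

Each $K_A$ sums to one over any $n$-plan $T$. Grouping the leaves by $A(w)$, we get

$$\sum_{w\in T}M(w)e^{|A(w)|}\le\Phi(n)\,e^{Cd/\sqrt\Lambda}\sum_A\big(6e\Lambda^{-1/8}\big)^{|A|}\le\Phi(n)\,e^{Cd\Lambda^{-1/8}}.$$

This completes (a).

For (c), give $w\in T$ probability $M(w)/V_k(n)$, and put any remaining probability on an extra point with $A=\emptyset$. The outcomes with $A=\emptyset$ contribute at most $1$ to $Ee^{|A|}$. Jensen's inequality, (22) and $V_k(n)\ge\Phi(n)$ give

$$e^{E|A|}\le1+e^{Cd/\sqrt\Lambda}\sum_{A\ne\emptyset}\big(6e\Lambda^{-1/8}\big)^{|A|}\le e^{Cd\Lambda^{-1/8}}.$$

Since $D(w)\le|A(w)|+Cd/\sqrt\Lambda$, part (c) follows. □

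### 4.1 Universal data compression

A scheme is a sequential code for the letters $j^n$ with causal side information $y^n$, and (5) is its worst-case redundancy against sources that are memoryless given the state. Theorems 1–3 therefore hold without change for this coding problem. In particular, for a fixed alphabet, an unknown message length costs $\log k+O(1)$ nats. It costs at least a constant times $k$ nats if each context has its own coder.

### 4.2 Discussion

Take balanced state counts, and let one stock win every day. By (20), the Dirichlet$(1/2,\dots,1/2)$ portfolio then has regret at least $\log\Phi(n)+\frac d2\log2$. With Lemma 3(a) and Stirling's formula, this gives the comparisons made after (1).

Theorem 3 of [1] also has a form that depends on the individual state counts. That guarantee and our Theorem 1 hold together, each up to a factor of two, if the capital is split equally between the two portfolios.

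One might expect $\Psi$ to be just $\log V_1$. If $y^n$ is announced in advance, Shtarkov's argument gives minimax regret $\sum_r\log V_1(n_r)$, where $n_r$ is the number of days in state $r$. For $n=kt$, the largest value of this sum is $k\log V_1(t)$, by Lemma 2. The following shows that side information revealed day by day costs more.

**Proposition 1.** *For fixed $m$ and integers $t\to\infty$, $\ \Psi(t)-\log V_1(t)=\Theta(t^{-1/2})$.*

**Proof:** Constants here depend on $m$. Put $\nu=(m-1)/2$ and $\delta_0=\delta(0)$. We use the known expansion $V_1(t)=F(t)(1+O(t^{-1/2}))$ [17], in which $F(t)$ is asymptotic to a constant times $t^\nu$.

For the upper bound, take $e^\theta=F(t+1)/F(t)\le1+m/(2t)$. Then $F(i)e^{-\theta i}$ is largest at $i=t$. By (10), for large $t$ every leaf of an optimal tree has length at least $a=\lfloor t/4\rfloor$. In (20), bound each $\psi$ by its value on the prefix of length $a$, and sum over the leaves. This gives

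$$U(\theta)e^{\theta t}\le F(t)\,\frac{V_1(a)}{F(a)}\le V_1(t)\big(1+O(t^{-1/2})\big).$$

For the lower bound, fix a small $\epsilon>0$ and consider any $\theta$. If $\theta t\le\nu-\delta_0/2$, the full tree of depth $\lceil(1+\epsilon)t\rceil$ gives

$$\log U(\theta)+\theta t-\log V_1(t)\ge\nu\log(1+\epsilon)-\epsilon(\nu-\delta_0/2)+o(1),$$

which is bounded below by a positive constant.

Otherwise let $s=\lfloor(1-\epsilon)t\rfloor$, and let $Y$ be the mass of the words of length $s$ that omit the letter $1$. This is the Shtarkov sum for $m-1$ letters, so $Y=\Theta(V_1(t)/\sqrt t)$. For $s\le i\le t$, let $Z_i$ be the mass of their descendants of length $i$. The descendants that still omit the letter $1$ have mass at least $Y$.

By (6) and (7), $g\le1+\nu/i$ at length $i$, and $g\le1+(\nu-\delta_0)/i$ if a letter is missing. Thus $Z_i\le(1+O(\epsilon))Y$, and for small $\epsilon$ and large $t$,

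$$\frac{Z_{i+1}}{Z_i}\le1+\frac{\nu-\delta_0+O(\epsilon)}t\le e^{\theta-\delta_0/(4t)}.$$

Pruning the full tree of depth $t$ at these words of length $s$ therefore gives $U(\theta)e^{\theta t}\ge V_1(t)+(1-e^{-\epsilon\delta_0/4})Y$. □

By Theorem 2, for $n=kt$ with $t$ large, advance knowledge of the side information lowers the minimax regret by $\Theta(k^{3/2}/\sqrt n)$, up to an error $O(\log(2k))$. This effect vanishes in the limit with $k$ fixed that is studied in [5].

## 5 Example

Take $m=2$ and $n=11k/5$, with $k$ a multiple of five. In the proof of Theorem 3, $M_2=2$ and $M_3=16/27$, and $\beta=32/27$ gives $\pi=1/5$. The market leaves a state after two days if the same stock won both times, and otherwise stays for a third day. By (18),

$$\Psi(11/5)=\tfrac45\log\tfrac52+\tfrac15\log\tfrac{80}{27}.$$

The worst-case regrets per state compare as follows.

| Quantity | Exact value | Approximately |
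|---|---|---|
| Count-dependent bound [1, Eq. (39)] | $\log2+\frac25\log3+\frac1{10}\log4$ | 1.271 |
| True regret of the Dirichlet$(1/2,1/2)$ portfolio | $\frac45\log\frac83+\frac15\log\frac{16}5$ | 1.017 |
| Minimax regret, as $k\to\infty$ | $\frac45\log\frac52+\frac15\log\frac{80}{27}$ | 0.950 |
| Minimax regret with $y^n$ announced | $\frac45\log\frac52+\frac15\log\frac{26}9$ | 0.945 |

Since $k$ is proportional to $n$, these differences change the guaranteed exponential growth rate of wealth.

## 6 Computing the portfolio

The portfolio of Theorem 1 is defined through a supremum over all plans. We now give an explicit substitute.

**Theorem 4.** *Dividing the capital equally among $O(\sqrt d\log(3d))$ suitable state-separated portfolios achieves, for all $n$,*

$$\mathrm{Reg}_n\le k\Psi(n/k)+\tfrac12\log d+\log\log(3d)+C.$$

For fixed $m$, Theorem 2 shows that this exceeds $R_n$ by at most $\log k+\log\log(3k)+O(1)$. By Theorem 3(a), the leading term is optimal.

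**Proof of Theorem 4:** It suffices that at each $n$ some component has regret at most $k\Psi(n/k)+C$. Put $\epsilon=1/(km)$ and $n^*=km(6km)^8$.

The first component is $\sum_A\epsilon^{|A|}(1-\epsilon)^{km-|A|}K_A$, which is a product over states. For $n\ge n^*$ we have $6\Lambda^{-1/8}\le\epsilon$ and $d\le\sqrt\Lambda$. Since $(1-\epsilon)^{km}\ge1/4$, (22) bounds its regret by $\log\Phi(n)+C\le k\Psi(n/k)+C$.

For $1\le n\le n^*$, let $\theta_n$ minimize $k\log U(\theta)+\theta n$, and call the minimum $H(n)=k\Psi(n/k)$. A minimizer exists because $U\ge1$ and $U(\theta)\to\infty$ as $\theta\to0$. Adding the optimality inequalities for two horizons shows that $\theta_n$ is nonincreasing.

Some tree that is optimal at $\theta_n$ has depth $t\ge n/k$, since otherwise a slightly smaller $\theta$ would do better. Then (10) and $h(t-1)\ge t$ give $n\theta_n\le ed/2$.

By (12), for $n'\le n$ the $\theta_{n'}$-discounted portfolio has regret at time $n$ at most

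$$H(n')+\theta_{n'}(n-n')\le H(n)+(\theta_{n'}-\theta_n)(n-n').$$

Select the horizon $1$. After selecting $n'$, select the first $n\in(n',n^*]$ with $(\theta_{n'}-\theta_n)(n-n')>1$, if there is one. The discounted portfolios of the selected horizons are the remaining components. At every $n\le n^*$, one of them has regret at most $H(n)+1$.

Suppose that $l+1$ selected horizons lie in $[N,2N]$. Summing over consecutive pairs and applying Cauchy–Schwarz gives

$$l\le\sum\sqrt{(\theta_{n'}-\theta_n)(n-n')}\le\sqrt{N\theta_N}\le\sqrt{ed/2}.$$

The range $[1,n^*]$ is covered by $O(\log(3d))$ such intervals. □

In each component, the conditional probabilities $p(j\mid u)$ depend only on the count vector $\mathbf c$ of $u$. The recursion of [1, Section 6] therefore applies. When a state occurs for the $(t+1)$st time, with price relatives $\mathbf x$, update its array by

$$Q_{t+1}(\mathbf c)=\sum_{j:c_j>0}x_j\,p(j\mid\mathbf c-\mathbf e_j)\,Q_t(\mathbf c-\mathbf e_j),\qquad Q_0(\mathbf 0)=1.$$

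The component's portfolio on that day is the $Q_t$-weighted average of the vectors $p(\cdot\mid\mathbf c)$. For fixed $m$, this takes $O((t+1)^{m-1})$ operations per component.

The tables (11) are computed once. Some tree that is optimal at $\theta_n$ has a leaf of length at most $n/k$, since otherwise a slightly larger $\theta$ would do better. Then (8) and (10) give $N_{\theta_n}=O(1+n/k)$. So for fixed $m$ the tables have size polynomial in $k$.

## 7 Conclusion

Some limitations remain. We have not optimized the absolute constants or the dependence of Theorem 1 on $m$. The explicit algorithm pays an extra $\log\log$ term and, like that of [1], takes time exponential in the number of stocks.

For a fixed number of stocks, the dependence on the number of states is settled. The minimax regret is $k\Psi(n/k)$ up to an error of at most $\frac12\log k+O(1)$, and errors of that size occur. The optimal extra cost of an unknown horizon is $\log k+O(1)$, and attaining it requires the portfolio used in one state to depend on what has happened in the others.
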